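# Newton's Clock: Exact Iteration Counts for AC Power Flow Warm Starts up to Voltage Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A warm start for AC power flow is judged by the number of Newton-Raphson iterations that follow it. Bose, Hilmarsson and Suri recently bounded this number from below in terms of the direction of the warm start error, but their bound is one-sided and becomes vacuous near voltage collapse. We determine the count itself. At a regular solution we raise their bound by asymptotically two iterations and match it from above. Near a saddle-node bifurcation we prove a closed formula whose constants depend neither on the smallest singular value of the Jacobian nor on the tolerance. It covers all but a vanishing fraction of directions, holds at the collapse point itself, and predicts which of the two nearby solutions is reached. Finally, we allow errors of any size. For analytic systems with a nondegenerate Newton map, an asymptotically exact count holds for almost every warm start that converges to the collapse point.

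## 1 Introduction

Operating a transmission grid requires solving the AC power flow (ACPF) equations many times a day. The standard solver is the Newton-Raphson (NR) method (Tinney and Hart, 1967), and its cost depends on the starting point $x_0$. This has prompted work on models that predict $x_0$ from the grid data, and on benchmarks with heavily loaded cases close to *voltage collapse* (Rivera et al., 2025). To design such a model, one needs to know how the prediction error determines the iteration count.

Bose et al. (2026) address this question at a regular solution $x^*$. For a warm start $x_0=x^*+\rho v$ with $\|v\|=1$, $\rho$ small, and tolerance $\tau<\rho$, their main theorem states that the count satisfies

$$
k(x_0,\tau)\ \ge\ K_0-1,\qquad K_0\triangleq\log_2\frac{\log(1/\tau)}{\log(1/\rho)-\Lambda(v)}, \tag{1}
$$

where $\Lambda$ is a functional of the direction, recalled in Section 3. Lei et al. (2026) give a directional upper bound on the error, conditional on a hypothesis along the whole trajectory.

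An older literature treats the singular regime. At a simple singular root, NR converges with ratio $1/2$ from a cone around the null vector (Reddien, 1978; Decker et al., 1983), and from a starlike domain of density one (Griewank, 1980). Decker and Kelley (1985) enlarge the classical convergence domain at nearly singular roots. In power systems, Abe et al. (1978) study convergence near the stability limit. Iba et al. (1990) exploit the tendency of the iterates to approach the line through two close solutions, and Makarov et al. (2000) prove that this line is invariant for quadratic equations.

Three gaps remain.

1. **The directional bound is one-sided.** Inequality (1) cannot certify that one warm start is faster than another.
2. **The bound says nothing near collapse.** Its radius of validity must shrink with the smallest singular value $\sigma$ of the Jacobian (Section 5). We know of no result for systems that gives the count as a function of the direction, uniformly in $\rho/\sigma$ and $\tau/\sigma$.
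3. **The error must be small.** Flat starts and model predictions on stressed grids are often far from the solution.

Our contributions address these in turn.

1. **A matching bound at regular solutions.** Under the assumptions of (1), $k=2+\lfloor K_0+o(1)\rfloor$ as $\rho\to0$ (Theorem 3.1).
2. **A closed formula through collapse.** Near a saddle-node bifurcation,
$$
k=2+\left\lfloor\log_2\frac{\operatorname{arsinh}(s/\tau)}{\tfrac12\left|\log\left|1+\dfrac{4s\,(s+\rho\beta(v))}{\rho^2\alpha(v)}\right|\right|}+o(1)\right\rfloor_+
$$
as $\rho+s\to0$, for all but a vanishing fraction of directions, unless NR stops at its first step. Here $s$ is a rescaling of $\sigma$, and $\alpha,\beta$ are an explicit quadratic and linear form. The error is uniform in $\tau$ and in $\rho/s$. This is our main result (Theorem 3.2 and Corollary 3.3).
3. **Warm starts of any size.** As the loading approaches collapse, a warm start affects the count only through one scalar $\phi(x_0)$, provided that scalar is nonzero. For analytic systems with a nondegenerate Newton map, it is nonzero almost everywhere in the basin of the collapse point (Theorem 4.1).

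**Notation.** Vector norms are Euclidean, and multilinear maps carry the induced norms. The unit sphere of $\mathbb R^n$ is $S^{n-1}$, with $n\ge2$. The Jacobian of $g$ is $J(x)$. At the solution we abbreviate $J\triangleq J(x^*)$ and $H\triangleq\nabla^2g(x^*)$. Logarithms are natural unless a base is shown, and $\lfloor z\rfloor_+\triangleq\max\{0,\lfloor z\rfloor\}$.

## 2 Background

### 2.1 AC Power Flow

For a network with admittance matrix $Y$ and specified injections $S_i$, the complex mismatch at bus $i$ is

$$
S_i-V_ie^{\mathrm i\theta_i}\sum_j\overline{Y_{ij}}\,V_je^{-\mathrm i\theta_j}.
$$

The residual $g$ collects the real parts at PV and PQ buses and the imaginary parts at PQ buses. Its argument $x\in\mathbb R^n$ lists the free angles and magnitudes, so $n=N_{\rm PV}+2N_{\rm PQ}$. The map $g\colon\mathbb R^n\to\mathbb R^n$ is real analytic. Our results apply to any map satisfying the stated assumptions.

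### 2.2 NR Method and Voltage Collapse

NR iterates the Newton map $\mathcal N(x)\triangleq x-J(x)^{-1}g(x)$. We write $\ell_j\triangleq\|x_{j+1}-x_j\|$ and use the stopping rule of Bose et al. (2026),

$$
k(x_0,\tau)\triangleq\inf\{k\ge1:\ \ell_{k-1}<\tau\}.
$$

Voltage collapse generically occurs at a saddle-node bifurcation (Dobson, 1992). There the operating solution merges with a low-voltage solution, and the Jacobian acquires a one-dimensional kernel. The scalar model is $g(t)=st+t^2/2$, with roots $0$ and $-2s$. One NR step on this model squares the ratio $t/(t+2s)$ (Cayley, 1879). Our main theorem extends this identity, with a controlled error, to nonlinear systems.

## 3 Exact Iteration Counts by Direction

Write $e_0\triangleq x_0-x^*=\rho v$ with $v\in S^{n-1}$. We start from the two assumptions behind (1).

- **(A1)** $g$ is $C^3$ on the ball of radius $R$ about $x^*$, and its second and third derivatives are bounded there by $M$.
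- **(A2)** $J$ is invertible, and $Q(v)\triangleq\frac12J^{-1}H[v,v]$ satisfies $q\triangleq\min_{S^{n-1}}\|Q\|>0$.

Put $\bar q\triangleq\max_{S^{n-1}}\|Q\|$ and $\Phi\triangleq Q/\|Q\|$. The functional in (1) is

$$
\Lambda(v)\triangleq\sum_{j\ge0}2^{-j-1}\log\|Q(\Phi^j(v))\|.
$$

Bose et al. use $-\Phi$, which gives the same $\Lambda$ because $Q$ is even. In complex dynamics $\Lambda$ is known as the Green function of the homogeneous map $Q$, and its role at superattracting fixed points goes back to Hubbard and Papadopol (1994).

**Theorem 3.1 (Two-sided count at a regular solution).** *Under (A1) and (A2) there are $r_0,C,\nu>0$, depending only on $M,R,\|J^{-1}\|$ and $q$, such that for every $v$ and all $0<\tau<\rho<r_0$,*

$$
2+\left\lfloor\log_2\frac{\log(1/(\bar q\tau))}{\log(1/\rho)-\Lambda(v)+C\rho^\nu}\right\rfloor\le k(x_0,\tau)\le2+\left\lfloor\log_2\frac{\log(1/(q\tau))}{\log(1/\rho)-\Lambda(v)-C\rho^\nu}\right\rfloor .
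$$

The proof is in Appendix A. Both floors have argument $K_0+O(\rho^\nu+1/\log(1/\tau))$. Hence $k>K_0+1-o(1)$, two iterations more than (1), and $k$ is determined exactly unless $K_0$ is close to an integer.

The constants of Theorem 3.1 degenerate at collapse. To reach that regime we drop (A2). Let $\sigma\ge0$ be the smallest singular value of $J$, with unit singular vectors satisfying $Jw=\sigma u$ and $J^\top u=\sigma w$.

- **(A3)** For some $\gamma>0$, the other singular values of $J$ are at least $\gamma$, and $a\triangleq u^\top H[w,w]\ge\gamma$.

This is the usual nondegeneracy condition for a saddle-node. The sign of $a$ is a normalization, since $(u,w)$ may be replaced by $(-u,-w)$. Define

$$
s\triangleq\sigma/a,\qquad\langle e,f\rangle\triangleq u^\top H[e,f]/a .
$$

This symmetric form may be indefinite, and $\langle w,w\rangle=1$. For small $s$ there is a second solution $x^-=x^*-2sw+O(s^2)$ (Lemma B.1), which equals $x^*$ when $s=0$. To a warm start we attach

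$$
A\triangleq\langle e_0,e_0\rangle,\qquad B\triangleq\langle e_0+2sw,\,e_0+2sw\rangle,\qquad d\triangleq s+\langle e_0,w\rangle,\qquad\Gamma\triangleq\tfrac12\log|B/A| .
$$

Thus $A$ and $B$ act as squared distances from $x_0$ to the two solutions, and $B-A=4sd$. With $\varepsilon\triangleq\rho+s$, the small parameter is

$$
\eta\triangleq\frac{\varepsilon^2}{|d|}+\frac{\varepsilon\rho^2}{|A|}+\frac{\varepsilon^3}{|B|}+\frac{\varepsilon^3}{|A+B|},
$$

taken to be $\infty$ if a denominator vanishes. Scaling $\rho$ and $s$ by a common factor scales $\eta$ by that factor.

**Theorem 3.2 (Closed formula, uniformly up to voltage collapse).** *Under (A1) and (A3) there are $c,C>0$, depending only on $M,R,\gamma$, such that the following holds whenever $\eta\le c$. All NR iterates are defined. They converge to $x^*$ if $d(A+B)>0$ and to $x^-$ if $d(A+B)<0$. For every $0<\tau\le\ell_0$,*

$$
2+\left\lfloor K-\frac{C\eta}{1+|\Gamma|}\right\rfloor_+\le k(x_0,\tau)\le2+\left\lfloor K+\frac{C\eta}{1+|\Gamma|}\right\rfloor_+,\qquad K\triangleq\log_2\frac{\operatorname{arsinh}(s/\tau)}{|\Gamma|}. \tag{2}
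$$

*When $s=0$, $K$ stands for its limit $\log_2\big(|A|/(2|d|\tau)\big)$.*

The proof is in Appendix B. If $\tau>\ell_0$ then $k=1$, so every tolerance is covered. For $s>0$ the sign of $d(A+B)$ is that of $|B|-|A|$. NR therefore selects the solution that is closer as measured by the Hessian form.

**Corollary 3.3 (The formula covers most directions).** *Fix $\rho>0$ and $0<\xi\le c$. The directions with $\eta>\xi$ occupy a fraction at most $C\sqrt n\,\big((\rho+s)/\xi\big)^{1/4}$ of $S^{n-1}$. In every other direction, (2) holds with error at most $C\xi$, for all $\tau\le\ell_0$ simultaneously.*

The proof is in Appendix C. To interpret (2), put $\alpha\triangleq\langle v,v\rangle$ and $\beta\triangleq\langle v,w\rangle$, which gives the formula of Section 1. If $\alpha$ and $\beta$ are bounded away from zero, then $K$ has the following limiting forms.

| Regime | $K$, up to $o(1)$ |
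|---|---|
| $\tau<\rho\ll s$ | $\log_2\log\frac{2s}{\tau}-\log_2\Big(\log\frac1\rho-\log\frac{\sqrt{\lvert\alpha\rvert}}{2s}\Big)$ |
| $\tau\ll s\ll\rho$ | $\log_2\frac{\rho}{2s}+\log_2\frac{\lvert\alpha\rvert}{\lvert\beta\rvert}+\log_2\log\frac{2s}{\tau}$ |
| $s\ll\tau<\rho$ | $\log_2\frac{\rho}{2\tau}+\log_2\frac{\lvert\alpha\rvert}{\lvert\beta\rvert}$ |

The first row has the shape of Theorem 3.1, with an explicit expression in place of the series $\Lambda$. The other two rows lie where (1) is vacuous. There the count is logarithmic in $\rho$ rather than doubly logarithmic, and the direction adds $\log_2|\alpha/\beta|$ iterations. NR still converges in this range. Its limit is decided by the sign of $\alpha\beta$, so opposite errors lead to different solutions when $s>0$.

## 4 Warm Starts of Arbitrary Magnitude

We now hold the warm start fixed and let the loading $\lambda$ increase to its critical value $\lambda^*$.

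- **(A4)** The maps $g_\lambda$, $\lambda\le\lambda^*$, are $C^3$ on $\mathbb R^n$. They and their $x$-derivatives up to order three are jointly continuous in $(x,\lambda)$. They have a continuous branch of solutions $x^*_\lambda$, with $\sigma_\lambda>0$ for $\lambda<\lambda^*$. At $\bar x\triangleq x^*_{\lambda^*}$, (A3) holds with $\sigma=0$.

Near $\lambda^*$ the smallest singular value is simple, so (A1) and (A3) hold with uniform constants. The vectors $u_\lambda,w_\lambda$, normalized as in (A3), are continuous and have limits $u,w$ at $\lambda^*$. We use these limits at $\bar x$.

Let $\mathcal B$ be the set of all $x_0\in\mathbb R^n$ whose NR orbit $(x_j)$ for $g_{\lambda^*}$ is defined for all $j$ and converges to $\bar x$. By Corollary 3.3, it has density one at $\bar x$.

**Theorem 4.1 (One scalar governs the count near collapse).** *Assume (A4).*

*(i) For every $x_0\in\mathcal B$ the limit $\phi(x_0)\triangleq\lim_j2^jw^\top(x_j-\bar x)$ exists. It vanishes if and only if $\|x_{j+1}-\bar x\|=O(\|x_j-\bar x\|^2)$.*

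*(ii) Let $\phi(x_0)\ne0$. For $\lambda$ close to $\lambda^*$, NR for $g_\lambda$ converges from $x_0$ to $x^*_\lambda$ if $\phi(x_0)>0$, and to $x^-_\lambda$ if $\phi(x_0)<0$. As $\lambda\uparrow\lambda^*$ and $\tau\to0$, at any relative rate, its count is*

$$
k_\lambda(x_0,\tau)=2+\left\lfloor\log_2|\phi(x_0)|+\log_2\frac{\operatorname{arsinh}(s_\lambda/\tau)}{2s_\lambda}+o(1)\right\rfloor. \tag{3}
$$

*(iii) Suppose that $g_{\lambda^*}$ is real analytic, and that its Newton map is nondegenerate, meaning that its derivative is invertible at some point. Then $\phi\ne0$ Lebesgue almost everywhere on $\mathcal B$.*

The proof is in Appendix D. It also shows that $\phi(x_0)\neq0$ forces convergence with ratio $1/2$. For the systems in (iii), this strengthens the density-one statement of Griewank (1980) to almost every point of the entire basin.

Formula (3) separates the warm start from the loading and the tolerance. Up to rounding, the counts of two warm starts differ by $\log_2|\phi(x_0)/\phi(x_0')|$, while both tend to infinity. Each iteration saved requires halving $|\phi|$. This is consistent with the near-collapse experiments of Bose et al. (2026), in which converged runs average 14 to 19 iterations and the methods differ by at most about one on each grid. We have not tested (3) on their data.

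## 5 Examples

**A two-bus system.** Connect a reactive load $\lambda\le1/4$ to a slack bus of unit voltage through a line of unit reactance. Up to sign,

$$
g_\lambda(\theta,V)=\big(V\sin\theta,\ \ V^2-V\cos\theta+\lambda\big).
$$

The two solutions have $\theta=0$ and $V^\pm=\frac12\pm s$, where $s=\sqrt{1/4-\lambda}$. For $s\le1/8$ we find $\sigma=2s$, $a=2$ and $u=w=(0,1)$. Theorem 3.2 applies with

$$
\Gamma=\frac12\log\frac{2(V_0-V^-)^2+V^+\theta_0^2}{2(V_0-V^+)^2+V^+\theta_0^2}.
$$

On the invariant line $\theta=0$, NR is the scalar iteration of Section 2.2, and (2) holds with no error term. For instance, $s=10^{-4}$, $e_0=0.05\,w$ and $\tau=10^{-6}$ give $K\approx10.37$ and $k=12$. At $\lambda^*=1/4$ the flat start $(0,1)$ has $\phi=1/2$. The Newton map has derivative $\operatorname{diag}(1/4,1/2)$ there, so Theorem 4.1(iii) applies.

**The radius in (1) must shrink with $\sigma$.** In the same system, with $0<s\le 1/8$, the second component of $Q(v)$ is $(2v_V^2+V^+v_\theta^2)/(4s)\ge1$. So (A1) and (A2) hold with uniform $M,R$ and with $q\ge1$. Since $Q(w)=w/\sigma$, we have $\Lambda(w)=\log(1/\sigma)$. Fix $\tau<s$ and let $\rho\uparrow\sigma$ with $v=w$. The right side of (1) tends to infinity, while the true count stays bounded. Hence (1) can hold only on a radius smaller than $\sigma$.

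**The condition on $\eta$ cannot be dropped.** Let $g(t,y)=(st+t^2/2-y^3,\ y)$. One NR step sends $(t,y)$ to $\big((t^2-4y^3)/(2(s+t)),\,0\big)$. Take $x_0=(2b^{3/2},b)$ and $s=b^2$, so that $\eta\to5/8$ as $b\downarrow0$. Then $x_1=x^*$, and $k=2$ for every $\tau\le\ell_0$. Deleting the cubic term leaves $J$ and $H$ unchanged, but makes $k\to\infty$ as $\tau\to0$. So no formula that sees $g$ only through $J$ and $H$ can give the count in every direction, even up to a bounded error.

## 6 Conclusion

We replaced a directional lower bound on the NR iteration count by asymptotically exact formulas. They hold at regular solutions, uniformly up to a saddle-node bifurcation, and for distant warm starts as the loading approaches collapse. They identify $|\Gamma|$ and $|\phi|$ as the quantities a warm start model should control, and the signs of $\Gamma$ and $\phi$ as the test for reaching the operating solution. The analysis assumes exact arithmetic, undamped steps and fixed bus types, and we have not made its constants numerical. Reactive power limits and several simultaneous collapse modes remain open.

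## References

S. Abe, N. Hamada, A. Isono, and K. Okuda. Load flow convergence in the vicinity of a voltage stability limit. *IEEE Trans. Power Apparatus and Systems*, 97(6):1983–1993, 1978.

S. Bose, H. Hilmarsson, and D. Suri. Newton's Lantern: A reinforcement learning framework for finetuning AC power flow warm start models. arXiv:2605.11102, 2026.

B. Branner and J. H. Hubbard. The iteration of cubic polynomials, Part II. *Acta Mathematica*, 169:229–325, 1992.

A. Cayley. Application of the Newton-Fourier method to an imaginary root of an equation. *Quart. J. Pure Appl. Math.*, 16:179–185, 1879.

D. W. Decker, H. B. Keller, and C. T. Kelley. Convergence rates for Newton's method at singular points. *SIAM J. Numer. Anal.*, 20:296–314, 1983.

D. W. Decker and C. T. Kelley. Expanded convergence domains for Newton's method at nearly singular roots. *SIAM J. Sci. Stat. Comput.*, 6:951–966, 1985.

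I. Dobson. Observations on the geometry of saddle node bifurcation and voltage collapse in electrical power systems. *IEEE Trans. Circuits and Systems I*, 39(3):240–243, 1992.

A. Griewank. Starlike domains of convergence for Newton's method at singularities. *Numerische Mathematik*, 35:95–111, 1980.

J. H. Hubbard and P. Papadopol. Superattractive fixed points in $\mathbb C^n$. *Indiana Univ. Math. J.*, 43:321–365, 1994.

K. Iba, H. Suzuki, M. Egawa, and T. Watanabe. A method for finding a pair of multiple load flow solutions in bulk power systems. *IEEE Trans. Power Systems*, 5(2):582–591, 1990.

M. Lei, W. Tang, H. Chen, and Y. Zhang. Surrogate-Newton coupling enables fast and reliable steady CFD for out-of-distribution geometries. arXiv:2608.04400, 2026.

Y. V. Makarov, D. J. Hill, and I. A. Hiskens. Properties of quadratic equations and their application to power system analysis. *Int. J. Electrical Power and Energy Systems*, 22(5):313–323, 2000.

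G. W. Reddien. On Newton's method for singular problems. *SIAM J. Numer. Anal.*, 15:993–996, 1978.

A. K. Rivera, A. Bhagavathula, A. Carbonero, and P. Donti. PFΔ: A benchmark dataset for power flow under load, generation, and topology variations. *NeurIPS*, 2025.

W. F. Tinney and C. E. Hart. Power flow solution by Newton's method. *IEEE Trans. Power Apparatus and Systems*, 86(11):1449–1460, 1967.

## A Proof of Theorem 3.1

In this appendix constants depend only on $M,R,\|J^{-1}\|$ and $q$. The map $\Phi$ may be expanding, so the true error directions need not stay near the orbit $\Phi^j(v)$. We therefore compare them one step at a time, using the following regularity of $\Lambda$.

**Lemma A.1 (Hölder continuity).** *There is $\nu\in(0,1/2]$ with $|\Lambda(v)-\Lambda(v')|\le C\|v-v'\|^\nu$.*

*Proof.* By (A2), $\log\|Q\|$ and $\Phi$ are Lipschitz on the sphere. Let $L\ge4$ be a Lipschitz constant of $\Phi$. Then

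$$
|\Lambda(v)-\Lambda(v')|\le C\sum_{j\ge0}2^{-j}\min\{1,L^j\|v-v'\|\}.
$$

Split the sum at the first $j_0$ with $L^{j_0}\|v-v'\|\ge1$. Both parts are geometric and are $O(2^{-j_0})$. Finally, $2^{-j_0}\le\|v-v'\|^\nu$ for $\nu=1/\log_2L$. ∎

*Proof of Theorem 3.1.* Write $x_j-x^*=\rho_jv_j$ with $\|v_j\|=1$. For small $\rho_j$, Taylor's theorem gives

$$
x_{j+1}-x^*=J(x_j)^{-1}\big(J(x_j)(x_j-x^*)-g(x_j)\big)=\rho_j^2\,Q(v_j)+O(\rho_j^3).
$$

Since $q\le\|Q\|\le\bar q$, a small $r_0$ ensures $0<\rho_{j+1}\le\rho_j/2$ for all $j$, together with

$$
\log\rho_{j+1}=2\log\rho_j+\log\|Q(v_j)\|+O(\rho_j),\qquad v_{j+1}=\Phi(v_j)+O(\rho_j).
$$

Let $E_j\triangleq\log(1/\rho_j)-\Lambda(v_j)$. The identity $2\Lambda=\log\|Q\|+\Lambda\circ\Phi$ and Lemma A.1 give $E_{j+1}=2E_j+O(\rho_j^\nu)$. Dividing by $2^{j+1}$ and summing yields $E_j=2^j(E_0+O(\rho^\nu))$. Because $\ell_j=\rho_j(1+O(\rho_j))$, we obtain

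$$
\log(1/\ell_j)=2^j\big(E_0+O(\rho^\nu)\big)+\Lambda(v_j),\qquad\log q\le\Lambda(v_j)\le\log\bar q .
$$

Shrink $r_0$ so that $E_0-C\rho^\nu$ and $\log(1/(\bar q\tau))$ are positive. The inequality $\ell_j<\tau$ requires $2^j(E_0+C\rho^\nu)>\log(1/(\bar q\tau))$. It is guaranteed by $2^j(E_0-C\rho^\nu)>\log(1/(q\tau))$. The least integer satisfying this last condition is positive, because $\log(1/(q\tau))>E_0$. Since $k$ is one more than the first $j$ with $\ell_j<\tau$, both bounds follow. ∎

## B Proof of Theorem 3.2

In this appendix (A1) and (A3) are in force. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $M,R,\gamma$. Let $\Pi$ be the orthogonal projection onto $u^\perp$. The matrix $J$ restricts to a map $L\colon w^\perp\to u^\perp$ with $\|L^{-1}\|\le1/\gamma$.

As in Griewank (1980), the first step aligns the error with $w$. We then show that the deviations from the scalar iteration have a sum that is bounded independently of $s$ and of the number of steps.

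**Lemma B.1 (The second solution).** *If $s\le c$, then $g$ has a root $x^-=x^*-2sw+O(s^2)$.*

*Proof.* Assume $s>0$. For $|t|\le3s$, consider the map $y\mapsto y-L^{-1}\Pi g(x^*+tw+y)$ on $\{y\perp w:\|y\|\le s\}$. Its values are $O(s^2)$ and its Lipschitz constant is $O(s)$. It therefore has a fixed point $y(t)=O(s^2)$, continuous in $t$, at which $\Pi g=0$. The remaining component is

$$
u^\top g\big(x^*+tw+y(t)\big)=\tfrac a2\,t(t+2s)+O(s^3).
$$

For a large constant $C_1$ and small $s$, it has opposite signs at $t=-2s\pm C_1s^2$. ∎

From now on $(x^\circ,w^\circ)$ denotes either $(x^*,w)$ or $(x^-,-w)$.

**Lemma B.2 (One Newton step).** *Let $x=x^\circ+e$. Within this lemma put $\rho=\|e\|$, $\varepsilon=\rho+s$ and $d=s+\langle e,w^\circ\rangle$. If $0<\varepsilon^2\le c|d|$, then $J(x)$ is invertible and $\mathcal N(x)=x^\circ+t'w^\circ+y'$, where $y'\perp w$ and*

$$
t'=\frac{\langle e,e\rangle+O(\varepsilon\rho^2)}{2\,(d+O(\varepsilon^2))},\qquad\|y'\|\le C(\rho^2+\varepsilon|t'|). \tag{4}
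$$

*The bound on $y'$ needs only that $\varepsilon$ is small and $J(x)$ is invertible.*

*Proof.* Since $|d|\le C\varepsilon$, the hypothesis makes $\varepsilon$ small. We have $J(x)=J+H[x-x^*,\cdot\,]+O(\varepsilon^2)$. Split the domain as $\mathbb Rw^\circ\oplus w^\perp$ and the target as $\mathbb Ru\oplus u^\perp$. The blocks of $J(x)$ are

$$
J_{11}=ad+O(\varepsilon^2),\qquad J_{12},J_{21}=O(\varepsilon),\qquad J_{22}=L+O(\varepsilon).
$$

For the pair $(x^-,-w)$, the first formula follows from $x-x^*=e-2sw+O(s^2)$, which gives $J_{11}=-a(s+\langle e,w\rangle-2s)+O(\varepsilon^2)$.

The new error $e'$ solves

$$
J(x)e'=J(x)e-g(x)=\tfrac12H[e,e]+O(\varepsilon\rho^2).
$$

Here we expanded about the root $x^\circ$ and used $\nabla^2g(x^\circ)=H+O(s)$. The right side has components $b_1=\frac a2\langle e,e\rangle+O(\varepsilon\rho^2)$ and $b_2=O(\rho^2)$. Block elimination gives

$$
t'=\frac{b_1-J_{12}J_{22}^{-1}b_2}{J_{11}-J_{12}J_{22}^{-1}J_{21}},\qquad y'=J_{22}^{-1}(b_2-J_{21}t'). \tag{5}
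$$

The denominator is $ad+O(\varepsilon^2)\ne0$, so $J(x)$ is invertible and (4) follows. ∎

**The scalar iteration.** For $t>-s$, $t\ne0$, and for $\ell>0$, define the positive functions

$$
F(t)\triangleq\frac{t^2}{2(s+t)},\qquad T(t)\triangleq|t-F(t)|=\frac{|t|(2s+t)}{2(s+t)},
$$

$$
G(t)\triangleq\frac1s\log\left|1+\frac{2s}t\right|,\qquad h(\ell)\triangleq\frac1s\operatorname{arsinh}\frac s\ell .
$$

For $s=0$ put $G(t)=2/t$ and $h(\ell)=1/\ell$. Direct substitution gives

$$
G(F(t))=2G(t),\qquad h(T(t))=G(t),\qquad T(t)\ge\max\{|t|/2,\,F(t)\}. \tag{6}
$$

Let $f$ be $G$ or $h$ on $(0,\infty)$, and put $z=sf(t)$. The function $f$ is decreasing. The quantity $|tf'(t)/f(t)|$ equals $(1-e^{-z})/z$ for $G$ and $\tanh(z)/z$ for $h$, and it equals $1$ when $s=0$. In every case it is at most $2/(1+z)$. So $f$ changes by a bounded factor between $t$ and $te^\zeta$ for $|\zeta|\le1$, and integrating the same bound gives

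$$
\left|\log\frac{f(te^\zeta)}{f(t)}\right|\le\frac{C|\zeta|}{1+sf(t)}\qquad(t>0,\ |\zeta|\le1). \tag{7}
$$

**Lemma B.3 (Tracking for all time).** *Let $x=x^\circ+tw^\circ+y$ with $y\perp w$, $t>-s$ and $t\ne0$. Suppose that*

$$
\psi\triangleq\frac{\|y\|}{|t|}+\frac{\|y\|+(s+|t|)^2}{s+t}\le c .
$$

*Then the NR orbit $x^\circ+t_jw^\circ+y_j$ of $x$ is defined for all $j\ge0$ and converges to $x^\circ$. Its step lengths satisfy, uniformly in $j\ge0$,*

$$
h(\ell_j)=2^jG(t)\exp O\!\left(\frac{\psi}{1+sG(t)}\right). \tag{8}
$$

*Moreover, $2^{-j}G(t_j)$ has a finite positive limit, and $\|y_j\|/|t_j|\le C(s+(2/3)^j\psi)$.*

*Proof.* *A single step.* The definition of $\psi$ gives $s+|t|\le\psi$ and $F(t)\le\psi$. In the notation of Lemma B.2,

$$
\rho=|t|e^{O(\psi)},\qquad\langle e,e\rangle=t^2e^{O(\psi)},\qquad d=(s+t)e^{O(\psi)},\qquad\varepsilon^2\le C\psi\,(s+t).
$$

That lemma therefore applies, and it yields

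$$
t_1=F(t)e^{O(\psi)}>0,\qquad\|y_1\|\le C(s+|t|)\,t_1 .
$$

By the inequality in (6), each of $\|y\|$, $\|y_1\|$ and $|t_1-F(t)|$ is $O(\psi\,T(t))$. Hence $\ell_0=T(t)e^{O(\psi)}$. Let $\psi_j$ denote the value of $\psi$ at the $j$-th iterate. Since $t_1>0$,

$$
\psi_1\le2\|y_1\|/t_1+s+t_1\le C(s+|t|+t_1).
$$

*Induction.* These estimates apply at any iterate where $\psi_j$ is below a fixed threshold. We have $0<t_1\le C\psi$. For $t_j>0$ we have $F(t_j)\le t_j/2$, so $0<t_{j+1}\le\frac23t_j$ if the threshold is small enough. As long as the preceding iterates respect the threshold, it follows that

$$
|t_j|\le C(2/3)^j\psi,\qquad\psi_j\le C\big(s+(2/3)^j\psi\big)\le2C\psi, \tag{9}
$$

with $C$ independent of $j$. For small $c$ the threshold is thus never reached, and (9) holds for all $j$. This proves convergence and the bound on $y_j$.

*Summing the errors.* Put $G_j\triangleq G(t_j)$. From $t_{j+1}=F(t_j)e^{O(\psi_j)}$, (6) and (7),

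$$
\left|\log\frac{G_{j+1}}{2G_j}\right|\le\frac{C\psi_j}{1+sG_j}.
$$

In particular $G_{j+1}\ge\frac32G_j$. By (9), the sum of these errors over all $j$ is at most a constant times

$$
\frac{\psi}{1+sG_0}+\sum_{j\ge0}\frac{s}{1+sG_j}\ \le\ \frac{\psi}{1+sG_0}+\frac3{G_0}.
$$

The inequality $\log(1+z)\ge z/(1+z)$ gives $2G_0=G(F(t))\ge2/(F(t)+2s)$. Hence $1/G_0\le3\psi$, and

$$
\frac1{G_0}=\frac{s+1/G_0}{1+sG_0}\le\frac{4\psi}{1+sG_0}.
$$

The errors are therefore absolutely summable, with sum $O(\psi/(1+sG_0))$. This proves that $2^{-j}G_j$ has a finite positive limit, and it proves (8) with $G_j$ in place of $h(\ell_j)$. Finally $\ell_j=T(t_j)e^{O(\psi_j)}$, so (6) and (7) give $h(\ell_j)=G_j\exp O(\psi/(1+sG_0))$. ∎

*Proof of Theorem 3.2.* Since $|d|\le C\varepsilon$, we have $\varepsilon\le C\eta$. Apply Lemma B.2 at $x_0$ with the pair $(x^*,w)$, and write $x_1=x^*+tw+y$. Using $A+2sd=(A+B)/2$, $A+4sd=B$ and the definition of $\eta$, we get

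$$
t=\frac A{2d}e^{O(\eta)},\qquad t+s=\frac{A+B}{4d}e^{O(\eta)},\qquad t+2s=\frac B{2d}e^{O(\eta)}. \tag{10}
$$

We also have $\|y\|\le C\varepsilon\rho^2/|d|$, $s^2\le C\varepsilon^3/|d|$ and $|t+s|\le C\varepsilon^2/|d|$. Together with (10), these give

$$
\|y\|\le C\eta|t|,\qquad\|y\|+s^2\le C\eta\min\{|t+s|,|t+2s|\},\qquad|t+s|\le C\eta. \tag{11}
$$

We now write $x_1=x^\circ+t^\circ w^\circ+y^\circ$, with $y^\circ\perp w$, choosing the pair by the sign of $t+s$.

If $d(A+B)>0$, then $t+s>0$. Take the pair $(x^*,w)$, so that $t^\circ=t$ and $y^\circ=y$.

If $d(A+B)<0$, then $t+s<0$ and $|t|\ge|t+s|$. Take the pair $(x^-,-w)$. Lemma B.1 gives $t^\circ=-(t+2s)+O(s^2)$ and $y^\circ=y+O(s^2)$. By (11),

$$
t^\circ=-(t+2s)e^{O(\eta)},\qquad s+t^\circ=-(t+s)e^{O(\eta)},\qquad2s+t^\circ=-t\,e^{O(\eta)}.
$$

In both cases $t^\circ\neq0$, $0<s+t^\circ\le C\eta$, and

$$
\|y^\circ\|\le C\eta|t^\circ|,\qquad\|y^\circ\|+s^2\le C\eta\,(s+t^\circ).
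$$

Since $(s+|t^\circ|)^2\le8s^2+2(s+t^\circ)^2$, the quantity $\psi$ at $x_1$ is $O(\eta)$. Lemma B.3 now shows that the iterates are defined and converge to the stated solution.

In both cases (10) also gives

$$
T(t^\circ)=T_*\,e^{O(\eta)},\qquad T_*\triangleq\frac{|AB|}{2|d|\,|A+B|}.
$$

From $B-A=4sd$ we get $s/T_*=|B^2-A^2|/(2|AB|)=\sinh(2|\Gamma|)$. Hence $s\,h(T_*)=2|\Gamma|$ and $K=\log_2\big(2h(\tau)/h(T_*)\big)$, and both identities remain true at $s=0$. Combining (6), (7) and (8), applied to the orbit of $x_1$, we obtain

$$
\log_2\frac{h(\ell_j)}{h(\tau)}=j-K+O\!\left(\frac\eta{1+|\Gamma|}\right)\qquad\text{for all }j\ge1 .
$$

Let $\delta=C\eta/(1+|\Gamma|)$ bound the error term. Since $h$ is decreasing, $\ell_j<\tau$ requires $j>K-\delta$ and is guaranteed by $j>K+\delta$. As $\ell_0\ge\tau$, the first such $j$ lies between $1+\lfloor K-\delta\rfloor_+$ and $1+\lfloor K+\delta\rfloor_+$. Adding one gives (2). ∎

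## C Proof of Corollary 3.3

Put $\zeta=4\varepsilon/\xi$. We may assume $\zeta\le1/16$, since otherwise the bound is trivial. If $\eta>\xi$, then one of

$$
d/\varepsilon,\qquad A/\rho^2,\qquad B/\varepsilon^2,\qquad(A+B)/\varepsilon^2
$$

has absolute value less than $\zeta$. Each of these is a polynomial $p(v)$ of degree at most two with $p(w)\ge1$.

Write $v=w\cos\vartheta+v'\sin\vartheta$, where $v'\perp w$ is a unit vector and $\vartheta\in[0,\pi]$. For fixed $v'$ we have $|p(v)|=|P(z)|$ with $z=e^{\mathrm i\vartheta}$, where $P$ is a complex polynomial of degree at most four and $|P(1)|\ge1$. If $|P(z)|<\zeta$, factoring $P(z)/P(1)$ shows that some root $z_i$ satisfies

$$
|z-z_i|<\zeta^{1/4}|1-z_i|\le\zeta^{1/4}(2+|z-z_i|).
$$

Hence $|z-z_i|<4\zeta^{1/4}$, which confines $\vartheta$ to a set of length $O(\zeta^{1/4})$. For uniformly distributed $v$, the angle $\vartheta$ is independent of $v'$. Its density is proportional to $\sin^{n-2}\vartheta$ and is bounded by $O(\sqrt n)$. Summing over the four polynomials proves the measure bound, and the remaining claim is Theorem 3.2. ∎

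## D Proof of Theorem 4.1

At $\lambda^*$ we have $s=0$, so Appendix B applies with $x^\circ=\bar x$ and either choice $w^\circ=\pm w$. Write $e_j=x_j-\bar x=t_jw+y_j$, with $y_j\perp w$, and $\rho_j=\|e_j\|$. On $\mathcal B$ every $J(x_j)$ is invertible, so $\rho_j>0$.

*Proof of (i).* If $\rho_{j+1}/\rho_j^2$ is bounded, then $2^j\rho_j\to0$ and $\phi(x_0)=0$. Suppose it is unbounded. The last assertion of Lemma B.2 gives, for large $j$,

$$
\|y_{j+1}\|/\rho_{j+1}\le C\big(\rho_j^2/\rho_{j+1}+\rho_j\big).
$$

So $\|y_m\|/|t_m|\to0$ along a subsequence. Along it, with $w^\circ=\operatorname{sign}(t_m)w$, we have $\psi=2\|y_m\|/|t_m|+|t_m|\to0$. Thus Lemma B.3 applies at some $x_m$. From then on $t_j$ keeps its sign, $\|y_j\|/|t_j|\to0$, and $2^j|t_j|$ has a finite positive limit. Therefore

$$
2^je_j\to\phi(x_0)\,w\ne0. \tag{12}
$$

∎

*Proof of (ii).* Fix a large $m$, and let $x_j^\lambda$ be the orbit of $x_0$ for $g_\lambda$. By continuity, $x^\lambda_j\to x_j$ as $\lambda\to\lambda^*$ for each $j\le m+1$. No step of $(x_j)$ has length zero, since the orbit would then be constant at a point other than $\bar x$. So for $(\lambda,\tau)$ near $(\lambda^*,0)$, the first $m+1$ steps of $(x_j^\lambda)$ are longer than $\tau$, and

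$$
k_\lambda(x_0,\tau)=m+k_\lambda(x^\lambda_m,\tau).
$$

Evaluate the quantities of Theorem 3.2 at the warm start $x_m^\lambda$, and let $\lambda\to\lambda^*$. Write $\phi=\phi(x_0)$, and write $o_m(1)$ for terms that vanish as $m\to\infty$. By (12),

$$
A,B\to\langle e_m,e_m\rangle=4^{-m}\phi^2(1+o_m(1)),\qquad d\to\langle e_m,w\rangle=2^{-m}\phi\,(1+o_m(1)).
$$

Hence $\eta$ has a limit of size $O(2^{-m})$, and Theorem 3.2 applies. The sign of $d(A+B)$ is that of $\phi$, which identifies the limit of the orbit. Moreover,

$$
\frac{|\Gamma|}{s_\lambda}=\frac{|\log(1+4s_\lambda d/A)|}{2s_\lambda}\ \longrightarrow\ \frac{2^{m+1}}{|\phi|}\,(1+o_m(1)).
$$

Thus $K=\log_2(|\phi|\,h(\tau)/2)-m+o_m(1)+o(1)$, where $h$ is formed with $s=s_\lambda$. Since $h(\tau)\ge(s_\lambda^2+\tau^2)^{-1/2}\to\infty$, the positive parts in (2) are inactive. The term $-m$ cancels the $m$ initial steps. As $m$ can be taken arbitrarily large, (3) follows. ∎

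For (iii) we must show that quadratic convergence to $\bar x$ occurs only on a null set. We enclose that set in nested complex domains and use a length-area estimate. The idea is related to the divergent-moduli argument of Branner and Hubbard (1992).

**Lemma D.1 (Quadratically convergent orbits enter a null set).** *If $g_{\lambda^*}$ is real analytic, there is a Lebesgue null set $W\subset\mathbb R^n$ that meets the orbit of every $x_0\in\mathcal B$ with $\phi(x_0)=0$.*

*Proof.* *The set $W$.* Extend $g_{\lambda^*}$ holomorphically near $\bar x$, and allow $e=tw+y$ to be complex. Formula (5) takes the form

$$
t'=\mathsf P/\mathsf D,\qquad y'=Z_0+t'Z_1,
$$

where the four functions are holomorphic in $(t,y)$ near the origin and

$$
\mathsf P=\tfrac12\langle e,e\rangle+O(\|e\|^3),\quad\mathsf D=\langle e,w\rangle+O(\|e\|^2),\quad Z_0=O(\|e\|^2),\quad Z_1=O(\|e\|).
$$

Choose $\kappa\in(0,1)$ and $r_*>0$ so small that

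$$
|\mathsf D-t|\le\frac{|t|}{10},\qquad\Big|\mathsf P-\frac{t^2}2\Big|\le\frac{|t|^2}{20}\qquad\text{whenever }|t|\le r_*,\ \|y\|\le\kappa|t|. \tag{13}
$$

Choose $C_*\ge1$ so that $\|Z_0\|+r\|Z_1\|\le\kappa C_*r^2$ whenever $|t|,\|y\|\le r\le r_*$. Set

$$
r_0=\min\{r_*,1/(9C_*)\},\qquad r_{i+1}=C_*r_i^2 .
$$

Let $W$ be the Borel set of real points whose orbit is defined and satisfies $|t_i|<r_i$ and $\|y_i\|\le\kappa r_i$ for all $i\ge0$.

If $\phi(x_0)=0$, part (i) gives $\rho_{j+1}\le C'\rho_j^2$ for some $C'\ge1$. Pick $m$ with $C'\rho_m\le\kappa r_0$. Then $\rho_{m+i}\le(\kappa r_0)^{2^i}\le\kappa r_i$ for all $i$, so $x_m\in W$.

By Fubini's theorem it remains to fix a real $y_0\perp w$ with $\|y_0\|\le\kappa r_0$, and to show that the slice $W'=\{z\in\mathbb R:\bar x+zw+y_0\in W\}$ has length zero.

*Nested domains.* We construct open sets $U_0\supset U_1\supset\cdots$ in $\mathbb C$, and functions $t_i(z),y_i(z)$ holomorphic near $\overline{U_i}$, with three properties.

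- (a) $|t_i|<r_i$ on $U_i$, $|t_i|=r_i$ on $\partial U_i$, and $\|y_i\|\le\kappa r_i$ on $\overline{U_i}$.
- (b) $t_i$ has at most $2^i$ zeros in $U_i$, counted with multiplicity.
- (c) $W'\subset U_i$, and on $W'$ the pair $(t_i,y_i)$ is the $i$-th NR iterate.

Start with $U_0=\{|z|<r_0\}$, $t_0(z)=z$ and the constant $y_0$. Given stage $i$, evaluate $\mathsf P,\mathsf D,Z_0,Z_1$ at $(t_i(z),y_i(z))$. By (13), $\mathsf D\ne0$ on $\partial U_i$. So $t_{i+1}\triangleq\mathsf P/\mathsf D$ is meromorphic on $U_i$, and on the boundary it satisfies $|t_{i+1}|\ge\frac9{22}r_i>r_i/3$. For $|\zeta|\le r_i/3$, (13) also gives

$$
\big|\mathsf P-\zeta\mathsf D-t_i^2/2\big|\le\Big(\frac1{20}+\frac{11}{30}\Big)r_i^2<\big|t_i^2/2\big|\qquad\text{on }\partial U_i .
$$

By Rouché's theorem and (b), $\mathsf P-\zeta\mathsf D=\mathsf D\,(t_{i+1}-\zeta)$ has at most $2^{i+1}$ zeros in $U_i$. Hence

$$
t_{i+1}\text{ takes each value }\zeta\text{ with }|\zeta|\le r_i/3\text{ at most }2^{i+1}\text{ times in }U_i. \tag{14}
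$$

The set $\{z\in U_i:|t_{i+1}|<r_i/3\}$ is relatively compact in $U_i$. On it, $y_{i+1}\triangleq Z_0+t_{i+1}Z_1$ is holomorphic and bounded by $\kappa r_{i+1}$. Since $r_{i+1}\le r_i/9$, the set $U_{i+1}\triangleq\{z\in U_i:|t_{i+1}|<r_{i+1}\}$ satisfies (a), (b) and (c).

*The length-area estimate.* Let

$$
\mu_i\triangleq\log\frac{r_i}{3r_{i+1}}\ge2^i\log9-\log3\ge2^i .
$$

Define

$$
\chi_i\triangleq\min\Big\{1,\ \frac1{\mu_i}\log^+\frac{r_i}{3|t_{i+1}|}\Big\}\quad\text{on }U_i,\qquad\chi_i\triangleq0\quad\text{elsewhere}.
$$

This function is Lipschitz, has compact support in $U_i$, and equals $1$ on $U_{i+1}$. The change of variables $\zeta=t_{i+1}(z)$ and (14) give, for integrals with respect to area,

$$
\int_{\mathbb C}|\nabla\chi_i|^2\le\frac{2^{i+1}}{\mu_i^2}\int_{r_{i+1}<|\zeta|<r_i/3}\frac1{|\zeta|^2}=\frac{2^{i+1}\cdot2\pi}{\mu_i}\le4\pi .
$$

The gradients $\nabla\chi_i$ vanish outside the pairwise disjoint sets $U_i\setminus U_{i+1}$. The average $\chi=\frac1m\sum_{i<m}\chi_i$ therefore satisfies $\int|\nabla\chi|^2\le4\pi/m$. It equals $1$ on $W'$ and vanishes outside $U_0$. For $z\in W'$, the Cauchy-Schwarz inequality on the segment from $z$ to $z+\mathrm ir_0$ gives

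$$
1\le r_0\int_0^{r_0}\big|\partial_\omega\chi(z+\mathrm i\omega)\big|^2\,\mathrm d\omega .
$$

Integrating over $z\in W'$ bounds the length of $W'$ by $4\pi r_0/m$. Since $m$ is arbitrary, the length is zero. ∎

*Proof of (iii).* By Cramer's rule, $(\det J(x))^{2n}\det D\mathcal N(x)$ extends to a real analytic function on $\mathbb R^n$. By hypothesis it is not identically zero, so the critical points of $\mathcal N$ form a null set. At every other point of its domain, $\mathcal N$ is a local diffeomorphism. Preimages of null sets under $\mathcal N$ are therefore null. By Lemma D.1,

$$
\{x_0\in\mathcal B:\phi(x_0)=0\}\subset\bigcup_{m\ge0}\mathcal N^{-m}(W),
$$

and the right side is a countable union of null sets. ∎
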